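# Three Regimes and No Noise Model: Identifiability of Latent SDEs via Drift Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for nonlinearly observed stochastic differential equations (SDEs) rely on a model of the latent noise, which is taken to be constant, diagonal, or independent across coordinates. We ask what can be identified when the environments are only known to share the drift, so that a competing model may use any state-dependent, correlated noise. We first solve the case of constant diffusion shifts. In dimension $d\ge2$, the least number of regimes that can identify the state up to an affine map is $d(d+1)/2-\rho(d/2)$, where $\rho$ is the Radon–Hurwitz function. We then show that state-dependent shifts need only three regimes, in every dimension. It suffices that two regimes each add one scalar Brownian source to a baseline, with almost any affine loadings. For $d\ge3$, a single such source almost never suffices. More generally, any three smooth regimes become identifying after almost every perturbation by linear multiplicative noise. If the drift also changes, they identify exactly those linear functionals of the state whose drift is unchanged.

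## 1 Introduction

Causal representation learning (CRL) aims to recover the variables of a hidden system from nonlinear measurements. Its guarantees often combine two kinds of assumption: some mechanism is stable across environments, and the noise has a special form. For continuous-time systems, Wang et al. [16] proved such a guarantee from two regimes. Their regimes share a drift and have constant diagonal diffusion covariances with distinct variance ratios.

**Motivation.** The physical premise of [16] is that the law of motion persists while the random forcing changes. However, the proof that the coordinates are identified never uses the shared drift. It compares quadratic variations, and it depends on both the true and the competing model having constant covariance. That assumption is the harder one to defend. Wind loads act on many modes of a bridge together, and environmental fluctuations act on a population in proportion to its size. State-dependent noise is left as future work in [16].

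We therefore keep the premise and drop the noise model. *Does a shared drift, by itself, identify the latent state, and how many regimes does it need?*

**Challenges.** Once the noise is unrestricted, quadratic variation excludes no coordinate system, since a competitor can absorb any Jacobian into its diffusion coefficient. The remaining information lies in the Itô correction. A nonlinear change of coordinates converts part of the noise into drift, so it tends to turn a change of noise into a change of drift. Each additional regime thus imposes one scalar second-order equation on each candidate coordinate. A Hessian has $d(d+1)/2$ entries, which suggests that quadratically many regimes are needed. We show that this is so for constant shifts. For state-dependent shifts the equations fail to commute, and their commutators supply the missing constraints.

**Contributions.** ① For constant shifts, we give a necessary and sufficient condition for affine identifiability and the exact number of regimes required (Theorem 3.2). ② We give explicit conditions under which two scalar noise sources identify all $d$ coordinates, whatever the drift and the baseline noise (Theorem 3.3). For affine loadings and $d\ge3$, three regimes is the exact generic threshold (Theorem 3.4). ③ We prove that three arbitrary smooth regimes suffice after almost every linear multiplicative perturbation, and we determine what is identified when only part of the drift is shared (Theorem 3.5).

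## 2 Problem setup and target

There are $m+1$ regimes, indexed by $e\in\{0,\dots,m\}$. In regime $e$,

$$
dz_t^{(e)}=f(z_t^{(e)})\,dt+G_e(z_t^{(e)})\,dW_t^{(e)},\qquad x_t^{(e)}=g(z_t^{(e)}),\qquad t\in[0,T]. \tag{1}
$$

The state lies in $\mathbb R^d$, the equation is in the Itô sense, and $W^{(e)}$ has any finite dimension. Write $\Sigma_e=G_eG_e^\top$ and $B:H=\sum_{i,j}B_{ij}H_{ij}$. The generator of regime $e$ is $\mathcal A_eu=f\cdot\nabla u+\frac12\Sigma_e:D^2u$. The *diffusion shifts* and their operators are

$$
B_e=\Sigma_e-\Sigma_0,\qquad \mathcal L_eu=2(\mathcal A_e-\mathcal A_0)u=B_e:D^2u,\qquad 1\le e\le m.
$$

We call a $C^2$ function $u$ *invariant* on an open set if $\mathcal L_eu=0$ there for every $e$. This means that $u(z_t)$ has the same drift function in all regimes.

A *competitor* is another model $(\tilde f,\tilde G_e,\tilde g)$ of the form (1) with the same observed path law in each regime. The model is *affinely identifiable* if $\varphi=\tilde g^{-1}\circ g$ is affine for every competitor. Every invertible affine map comes from a competitor, so this is the strongest conclusion available without further assumptions. Corollary 3.7 passes from it to individual coordinates and the causal graph.

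## 3 Identifiability theory

### 3.1 Constant diffusion shifts

We begin with constant shifts, which include all additive-noise models.

**Assumptions.** The following conditions are in force throughout.

> **Shared assumptions**
>
> **(A1)** (Regularity) In the model and in its competitors, the observation map is a $C^2$ diffeomorphism of $\mathbb R^d$, the coefficients are continuous, and the latent processes are weak solutions on $[0,T]$.
>
> **(A2)** (Coverage) In each regime, every nonempty open set is visited with positive probability.

Coverage holds, for example, if the initial laws have full support. The covariances may be singular. The first step reduces identifiability to a linear system of differential equations.

**Lemma 3.1 (Competitors are invariant coordinate systems).**

*(a) For $h\in C^2(\mathbb R^d)$, the function $\mathcal A_e^xh:=(\mathcal A_e(h\circ g))\circ g^{-1}$ is determined by the law of $x^{(e)}$.*

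*(b) A $C^2$ diffeomorphism $\varphi$ comes from a competitor if and only if its components are invariant on $\mathbb R^d$. In that case*

$$
\tilde f\circ\varphi=\mathcal A_0\varphi,\qquad \tilde\Sigma_e\circ\varphi=D\varphi\,\Sigma_e\,D\varphi^\top. \tag{2}
$$

Thus identifiability depends only on the shifts. For $n=2^{4a+b}k$ with $k$ odd and $0\le b\le3$, let $\rho(n)=8a+2^b$. Set $\rho(d/2)=0$ when $d$ is odd.

**Theorem 3.2 (Exact criterion and regime count for constant shifts).** *Let $d\ge2$, let $B_1,\dots,B_m$ be constant, and put*

$$
V=\{H\in\mathbb R^{d\times d}: H=H^\top,\ B_e:H=0\text{ for all }e\}.
$$

*The model is affinely identifiable if and only if every nonzero matrix in $V$ is invertible. The least number of regimes for which this is possible is*

$$
m+1=\frac{d(d+1)}2-\rho(d/2).
$$

| Dimension $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 | 16 |
|---|---|---|---|---|---|---|---|---|---|
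| Regimes | 2 | 6 | 8 | 15 | 20 | 28 | 32 | 54 | 128 |

In particular, for $d\ge3$ no number of constant diagonal regimes identifies the state against competitors with unrestricted noise.

**Proof sketch.** A nonzero singular matrix in $V$ yields an invariant quadratic shear. If there is none, a theorem of Adams, Lax and Phillips bounds $\dim V$. For $d\ge3$ the bound forces invariant functions to be quadratic. A quadratic with invertible Hessian has a critical point, so it cannot be a coordinate. All full proofs are in Appendix A.

### 3.2 Scalar noise sources

Suppose that regime $e\ge1$ adds one independent scalar source $v_e(z_t)\,dW'_t$ to the baseline. Then $B_e=v_ev_e^\top$, and each regime constrains a single second directional derivative at each state.

> **Additional assumptions for scalar sources**
>
> **(A3)** (Bracket generation) The loadings $v_1,\dots,v_m$ are real-analytic vector fields. Together with their iterated Lie brackets, they span $\mathbb R^d$ at every point.
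>
> **(A4)** (A nonresonant zero) The field $v_1$ vanishes at some point $z_*$, and the eigenvalues $\lambda_i$ of $Dv_1(z_*)$ satisfy
> $$\Big(\sum_i\alpha_i\lambda_i\Big)^2\ne\sum_i\alpha_i\lambda_i^2\qquad\text{for every multi-index }\alpha\text{ with }|\alpha|\ge2.$$

Assumption (A3) is Hörmander's condition, which two vector fields can satisfy in any dimension. The inequalities in (A4) hold whenever all the eigenvalues are positive.

**Theorem 3.3 (Identifiability from scalar sources).** *Let $B_e=v_ev_e^\top$ and assume (A3)–(A4). Then every invariant function on $\mathbb R^d$ is affine, and the model is affinely identifiable.*

Only the added loadings are analytic. The drift and baseline noise are merely continuous, and the mixing is merely $C^2$.

**Theorem 3.4 (Three regimes is the generic threshold).** *Let $B_e=v_ev_e^\top$ with $v_e(z)=M_ez+c_e$.*

*(a) If $m\ge2$, the model is affinely identifiable for Lebesgue-almost every $(M_e,c_e)_{e\le m}$.*

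*(b) If $m=1$ and $d\ge3$, it is not affinely identifiable whenever $M_1$ is invertible with distinct eigenvalues.*

**Proof sketch.** We consider all differential consequences of the equations $\mathcal L_eu=0$. Gabber's involutivity theorem and (A3) show that one of them is elliptic, so $u$ is analytic. Assumption (A4) then removes every nonlinear Taylor term at $z_*$. With one source, we construct non-analytic invariant shears explicitly.

### 3.3 General latent SDEs

We now start from three arbitrary regimes and allow their drifts to differ as well. Let $f_0,f_1,f_2$ be smooth drifts, and let $S_0,S_1,S_2$ be smooth positive semidefinite matrix fields. We perturb two regimes by linear multiplicative noise:

$$
\Sigma_0=S_0,\qquad \Sigma_e=S_e+\Gamma_e\Gamma_e^\top,\qquad \Gamma_e(z)=\Theta_{e,0}+\sum_{k=1}^dz_k\Theta_{e,k}\quad(e=1,2). \tag{3}
$$

The parameter $\theta$ collects the $d\times d$ matrices $\Theta_{e,k}$. Invariance is defined as before, now with

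$$
\mathcal L_e=2(\mathcal A_e-\mathcal A_0)=B_e:D^2+b_e\cdot\nabla,\qquad b_e=2(f_e-f_0).
$$

Lemma 3.1(a) concerns one regime at a time. Hence the data still determine whether $h\circ g$ is invariant.

**Theorem 3.5 (Identifiability from three general regimes).** *Fix any smooth $f_e$ and $S_e$. For Lebesgue-almost every $\theta$, the following holds on every connected open set $U\subset\mathbb R^d$. A function $u\in C^2(U)$ is invariant if and only if*

$$
u(z)=\ell\cdot z+c\qquad\text{with}\qquad \ell\cdot f_0=\ell\cdot f_1=\ell\cdot f_2\ \text{ on }U.
$$

*In particular, if the drift is shared, the model is affinely identifiable. If the drift is shared and the $S_e$ are analytic, the exceptional parameters lie in a proper algebraic set.*

The perturbation can be arbitrarily small. The conclusion is local, and it does not require a candidate encoder to be invertible. It also covers latent nuisance variables whose drifts change: the invariant functions recover the stable directions linearly and contain nothing else.

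**Proof sketch.** We collect Taylor coefficients of finitely many commutators of $\mathcal L_1$ and $\mathcal L_2$ in a matrix that is polynomial in $\theta$. If this matrix is injective at a point, invariant functions have zero Hessian there. We prove injectivity for one parameter, starting from a pair of operators whose commutators are close to power sums.

**Remark 3.6 (Sharpness).** Take a shared drift and $d\ge2$. For two regimes with an analytic shift, the conclusion of Theorem 3.5 always fails. This is clear if $B_1\equiv0$. Otherwise the Cauchy–Kovalevskaya theorem gives a local solution with non-affine data on a noncharacteristic hyperplane. The degree of the perturbation is also minimal for $d\ge5$. Two shifts that are affine in $z$ impose at most $2(d+1)<d(d+1)/2$ conditions on a constant Hessian, so they leave a nonzero quadratic form invariant.

Once $\varphi$ is affine, finitely many constraints select the axes. For $k=1,2$, fix a regime $e_k$ and a compactly supported probability measure $\mu_k$ on observation space, and set

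$$
\bar\Sigma^{(k)}=\int\Sigma_{e_k}(g^{-1}(x))\,\mu_k(dx).
$$

**Corollary 3.7 (Coordinates and drift-Jacobian graph).** *Let the model be affinely identifiable. Suppose that $\bar\Sigma^{(1)}$ and $\bar\Sigma^{(2)}$ are diagonal and positive definite with pairwise distinct ratios, and that the corresponding averages of a competitor are diagonal. Then $\varphi(z)=Qz+c$, where $Q$ is a scaled permutation matrix. If $f\in C^1$, then $D\tilde f(Qz+c)=Q\,Df(z)\,Q^{-1}$, so the supports of the two drift Jacobians agree up to that permutation.*

For constant noise, these are the diagonality and separation conditions of [16]. Here they need to hold only for two averages, or at two states of the baseline regime.

## 4 Two-stage estimation

Invariance is linear in the encoder, so the results suggest a spectral estimator.

**Stage 1: invariant features.** Assume a shared drift and the conclusion of Theorem 3.5. Let $\nu$ be a probability measure whose support is the closure of a bounded connected open set $O$ of observations. Let $\psi_1,\dots,\psi_p\in C^2(\mathbb R^d)$ be linearly independent modulo constants on $O$, with span containing the components of $g^{-1}$. Define

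$$
R:\mathbb R^p\to L^2(\nu)^2,\qquad Rc=\big((\mathcal A_e^x-\mathcal A_0^x)(c\cdot\psi)\big)_{e=1,2}.
$$

Then $\ker R$ has dimension $d$, and any basis of it gives the latent state on $O$ up to an affine map.

An estimate $\hat R$ is obtained by regressing feature increments on the current observation in each regime, as in [11]. Suppose that $\|\hat R-R\|\le\eta$, and let $\gamma$ be the least nonzero singular value of $R$. Take a unit vector $c$ in the span of the bottom $d$ right singular vectors of $\hat R$. The min–max principle gives $\|\hat Rc\|\le\eta$. Hence $\|Rc\|\le2\eta$ and $\operatorname{dist}(c,\ker R)\le2\eta/\gamma$.

**Stage 2: axes and graph.** Under the conditions of Corollary 3.7, jointly diagonalize the two averaged covariances of the recovered state. Then regress the drift in the resulting coordinates.

## 5 Examples

**Spurious edges under additive noise.** Take $d=3$, $f(z)=-z$, and any number of constant diagonal regimes. The coordinates $\tilde z=(z_1,z_2,z_3+z_1z_2)$ have the shared drift

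$$
\tilde f(\tilde z)=(-\tilde z_1,\,-\tilde z_2,\,-\tilde z_3-\tilde z_1\tilde z_2).
$$

This competitor has edges $1\to3$ and $2\to3$, which the true system lacks.

**One multiplicative and one additive source.** Take $v_1(z)=Mz$, where $M$ has positive eigenvalues, and a constant field $v_2=b$. The brackets include $\pm M^kb$, so Theorem 3.3 applies under Kalman's condition $\operatorname{rank}(b,Mb,\dots,M^{d-1}b)=d$. For instance,

$$
v_1(z)=(z_1,2z_2,\dots,dz_d),\qquad v_2=(1,\dots,1)
$$

identify the state for every drift, baseline noise and mixing.

**An exceptional two-regime design.** For $v_1(z)=z$, an invariant function is affine along each line through the origin. It therefore equals $u(0)+\nabla u(0)\cdot z$. So the eigenvalue condition in Theorem 3.4(b) cannot simply be dropped.

## 6 Related work

Nonlinear ICA and temporal CRL commonly obtain identifiability from conditionally independent components and sufficient variability [9, 10, 19]. Versions for latent dynamics use about $2d$ environments [6, 20]. Montagna [12] needs only three environments, for the causal graph of observed variables with independent noise terms. Xu et al. [17] allow dependent components, under linear mixing and with $O(d^4)$ domains. General invariance arguments identify invariant blocks up to a nonlinear bijection [18]. In continuous time, earlier results use independent sources [13, 14] or constant diagonal covariances [16]. The closest work is [16], whose joint diagonalization step we reuse in Corollary 3.7. To our knowledge, no earlier result identifies a latent SDE from drift invariance with unrestricted competing noise.

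Several ideas come from other areas. That an Itô drift depends on a choice of affine connection is classical [4]; our results recover that connection from data. The planar case of Theorem 3.2 uses the known rigidity of harmonic diffeomorphisms of the plane [3]. Antonelli and Le Donne [2] prove analyticity for functions that are polynomial along generating directions of a Lie group, which parallels the first step of Theorem 3.3. Assumption (A4) is modeled on Poincaré's nonresonance condition, and the finite-dimensional perturbation in (3) follows the idea of prevalence [8]. An algebraic analogue of our count is Stafford's theorem that left ideals of the Weyl algebra have two generators [15], although those generators need not be diffusion operators.

## 7 Discussion and limitations

A shared drift can identify a latent SDE without a noise model. Additive noise is an unfavorable case for this principle, since it requires about $d^2/2$ regimes, while generic multiplicative noise requires three.

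The results concern exact path laws, known regime labels and invertible observations. We give no sample-complexity bounds or experiments, and the gap $\gamma$ may be small when the noise is nearly additive. The Itô convention matters: it expresses that changing the noise leaves the conditional mean velocity unchanged. A shared Stratonovich drift remains shared in every smooth coordinate system, so it identifies nothing by itself. Finally, the competitors in Theorem 3.4(b) can have any finite smoothness, but they are not analytic. If $\varphi$ is known to be analytic, the proof of Theorem 3.3 shows that one analytic source satisfying (A4) suffices.

## Appendix A. Deferred technical material

### A.1 Auxiliary results

We use three published theorems. Principal symbols are formed by replacing $\partial_i$ with $\xi_i$.

**(F1) Adams–Lax–Phillips [1].** The largest dimension of a space of real symmetric $d\times d$ matrices whose nonzero elements are all invertible is $\rho(d/2)+1$.

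**(F2) Involutivity [5].** Let $\mathcal O$ be the ring of real-analytic germs at a point, and let $\mathcal D$ be the ring of differential operators over $\mathcal O$. For a left ideal $I\subset\mathcal D$, let $\operatorname{gr}I\subset\mathcal O[\xi]$ be the ideal spanned by the principal symbols of its elements. Then the radical of $\operatorname{gr}I$ is closed under the Poisson bracket. This is Gabber's theorem for the module $\mathcal D/I$. It applies because $\operatorname{gr}\mathcal D=\mathcal O[\xi]$ is a commutative Noetherian $\mathbb Q$-algebra.

**(F3) Elliptic regularity [7, Sections 8.3 and 8.6].** If $E$ is elliptic with smooth coefficients, every distributional solution of $Eu=0$ is smooth. If the coefficients are analytic, so is $u$.

When $\mathcal L_e$ has smooth coefficients, a $C^2$ invariant function is also a distributional solution. It is therefore annihilated, as a distribution, by every operator in the left ideal generated by the $\mathcal L_e$.

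### A.2 Proof of Lemma 3.1

**Step 1: The observed generator is unique.** By Itô's formula, for $k=\mathcal A_e^xh$ the process

$$
h(x_t)-h(x_0)-\int_0^tk(x_s)\,ds
$$

is a local martingale. Stopped when $x$ leaves a ball, it is a bounded martingale adapted to $x$. It is therefore a local martingale in the natural filtration of $x$, which is a property of the law of $x$.

Suppose that another continuous function $k'$ has this property. Then $\int_0^t(k-k')(x_s)\,ds$ is a continuous local martingale of finite variation, so it vanishes. By continuity, $x$ almost surely never visits the open set $\{k\ne k'\}$. This set is empty by (A2), which proves (a).

**Step 2: Comparing two models.** For a competitor, part (a) gives $(\tilde{\mathcal A}_eu)\circ\varphi=\mathcal A_e(u\circ\varphi)$ for all $u\in C^2$. Coordinate functions give $\tilde f\circ\varphi=\mathcal A_e\varphi$ for every $e$, so the components of $\varphi$ are invariant. Products of two coordinates give the second identity in (2).

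Conversely, let $\varphi$ have invariant components. By Itô's formula, $\varphi(z^{(e)})$ solves (1) with the common drift $(\mathcal A_0\varphi)\circ\varphi^{-1}$ and the diffusion coefficient $(D\varphi\,G_e)\circ\varphi^{-1}$. Both are continuous. Taking $\tilde g=g\circ\varphi^{-1}$ gives a competitor. ∎

### A.3 Proof of Theorem 3.2

A function is invariant exactly when its Hessian takes values in $V$.

**Step 1: Necessity.** Suppose that $0\ne H\in V$ and $H\omega=0$ with $\omega\ne0$. The non-affine map $\varphi(z)=z+(z^\top Hz)\omega$ has inverse $z\mapsto z-(z^\top Hz)\omega$. Its components are invariant, so it comes from a competitor.

For sufficiency, assume that every nonzero element of $V$ is invertible, and let $\varphi$ come from a competitor. By (F1), $\dim V\le\rho(d/2)+1\le d/2+1$. Hence either $\dim V<d$ or $\dim V=d=2$.

**Step 2: Sufficiency when $\dim V<d$.** Let $u$ be smooth and invariant, and let $\tau=D^3u(z)$ at some point $z$. Every slice $\tau(\omega,\cdot,\cdot)$ is a derivative of the Hessian, so it lies in $V$. Since $\dim V<d$, the slice vanishes for some $\omega\ne0$. By symmetry of $\tau$, this $\omega$ lies in the kernel of every slice. All slices are therefore singular, and hence zero. Thus $u$ is a polynomial of degree at most two.

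Mollification preserves invariance, so the same holds for $C^2$ invariant functions, and in particular for each $\varphi_i$. If the Hessian of $\varphi_i$ were nonzero, it would be invertible and $\varphi_i$ would have a critical point. This is impossible for a diffeomorphism, so $\varphi$ is affine.

**Step 3: Sufficiency when $\dim V=d=2$.** Write $V=B^\perp$. The matrix $B$ is definite, since $\xi^\top B\xi=0$ with $\xi\neq0$ would put the singular matrix $\xi\xi^\top$ in $V$. After a linear change of variables, $\varphi$ is a harmonic diffeomorphism of $\mathbb C$.

Write $\varphi=F_1+\overline{F_2}$ with $F_1,F_2$ entire. The Jacobian $|F_1'|^2-|F_2'|^2$ never vanishes, and after conjugating $\varphi$ we may take it to be positive. By Liouville's theorem, $F_2'/F_1'$ is a constant $\kappa$. Thus $\varphi=F_1+\overline{\kappa F_1}+\text{const}$. It follows that $F_1$ is injective and entire, hence affine, and so is $\varphi$.

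**Step 4: The count.** Since $\dim V\ge d(d+1)/2-m$, the criterion and (F1) give $m+1\ge d(d+1)/2-\rho(d/2)$. For equality, take an extremal space $V$ from (F1) and a basis $B_1,\dots,B_m$ of $V^\perp$. Set $\Sigma_0=tI$ and $\Sigma_e=tI+B_e$, with $t$ large enough that all are positive definite. ∎

### A.4 Proofs of Theorems 3.3 and 3.4

For a matrix $M$, write $X_Mu(y)=\nabla u(y)\cdot My$. The product rule gives

$$
(My)^\top D^2u(y)\,My=X_M^2u-X_{M^2}u. \tag{4}
$$

*Proof of Theorem 3.3.* Let $u$ be invariant on $\mathbb R^d$.

**Step 1: Bracket generation makes $u$ analytic.** Fix a point. In the ring $\mathcal D$ at that point, let $I$ be the left ideal generated by the $\mathcal L_e$, and let $J$ be the radical of $\operatorname{gr}I$. The symbol of $\mathcal L_e$ is $(v_e\cdot\xi)^2$, so $v_e\cdot\xi\in J$.

Up to sign, the Poisson bracket of $v\cdot\xi$ and $v'\cdot\xi$ is $[v,v']\cdot\xi$. By (F2), $J$ contains $v\cdot\xi$ for every iterated bracket $v$. By (A3), some $d$ of these fields form a matrix that is invertible over $\mathcal O$. Hence $\xi_1,\dots,\xi_d\in J$.

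It follows that $|\xi|^{2N}\in\operatorname{gr}I$ for some $N$. So $I$ contains an elliptic operator with analytic coefficients. It annihilates $u$ near the chosen point, and $u$ is analytic there by (F3).

**Step 2: Nonresonance removes the nonlinear terms.** Put $y=z-z_*$ and $M=Dv_1(z_*)$. Suppose that the Taylor series of $u$ at $z_*$ has a nonzero homogeneous term of degree at least two. Let $u_k$ be the lowest such term. The degree-$k$ part of $\mathcal L_1u=0$ reads $(X_M^2-X_{M^2})u_k=0$.

Choose complex linear coordinates in which $M$ is upper triangular, and order the monomials $y^\alpha$ of degree $k$ by $\sum_i i\alpha_i$. Both $X_M$ and $X_{M^2}$ are then triangular. The eigenvalues of $X_M^2-X_{M^2}$ on forms of degree $k$ are therefore

$$
\Big(\sum_i\alpha_i\lambda_i\Big)^2-\sum_i\alpha_i\lambda_i^2,\qquad|\alpha|=k. \tag{5}
$$

They are nonzero by (A4), which contradicts $u_k\ne0$. So $u$ is affine near $z_*$, and everywhere by Step 1. Lemma 3.1 completes the proof. ∎

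*Proof of Theorem 3.4(a).* It suffices to show that almost every pair $(v_1,v_2)$ satisfies (A3) and (A4).

**Step 1: Nonresonance.** For each $k\ge2$, the determinant of $X_M^2-X_{M^2}$ on forms of degree $k$ is a polynomial in $M$. By (5), it is nonzero at $M=I$. Almost every $M_1$ is invertible and avoids the zeros of these countably many polynomials. Then (A4) holds at $z_*=-M_1^{-1}c_1$.

**Step 2: Bracket generation.** Take real numbers $\lambda_i$ that are linearly independent over $\mathbb Q$, and consider

$$
v_1=\sum_i\lambda_iz_i\partial_i,\qquad v_2=\sum_i\partial_i+\sum_{i\ne j}z_j\partial_i.
$$

The summands of $v_2$ are eigenvectors of $[v_1,\cdot\,]$ with the distinct eigenvalues $-\lambda_i$ and $\lambda_j-\lambda_i$. Each summand therefore lies in the generated Lie algebra. Their brackets give all traceless linear fields, and $v_1$ has nonzero trace. So this pair generates all affine fields.

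Choose iterated brackets that form a basis of the affine fields for this pair. Their determinant is a nonzero polynomial in the coefficients of the pair. Hence almost every pair generates all affine fields, including the constant ones, and satisfies (A3). ∎

*Proof of Theorem 3.4(b).* Translate so that $v_1(z)=Mz$. We construct a complex-valued $C^2$ function $u$ of two real linear forms such that $X_Mu=su$ and $X_{M^2}u=s^2u$ for some $s\in\mathbb C$. By (4), $\operatorname{Re}u$ is then invariant.

**Step 1: Real spectrum.** Take eigenvalues $\lambda_1\ne\lambda_2$ and nonzero linear forms with $X_Mw_j=\lambda_jw_j$. Choose $p_1,p_2>2$ such that $\sigma=\lambda_1p_1+\lambda_2p_2$ and $\tau=\lambda_1^2p_1+\lambda_2^2p_2$ satisfy $\sigma^2>\tau$. This is achieved by scaling up any positive pair with $\sigma\ne0$. Put $s=\sigma+i\sqrt{\sigma^2-\tau}$, so that $\operatorname{Re}(s^2)=\tau$, and solve

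$$
\lambda_1\alpha_1+\lambda_2\alpha_2=s,\qquad\lambda_1^2\alpha_1+\lambda_2^2\alpha_2=s^2.
$$

The coefficient matrix is real and invertible, so $\operatorname{Re}\alpha_j=p_j$. The function $u=|w_1|^{\alpha_1}|w_2|^{\alpha_2}$, extended by zero, is $C^2$ and satisfies both equations.

**Step 2: A nonreal eigenvalue.** Let $\lambda=a+ib$ be an eigenvalue with $b>0$, and let $w$ be a nonzero complex linear form with $X_Mw=\lambda w$. For $\beta\in\mathbb C$ and $n\in\mathbb Z$, the function $u=|w|^\beta(w/|w|)^n$ satisfies

$$
X_Mu=su,\qquad X_{M^2}u=(2as-|\lambda|^2\beta)u,\qquad\text{where }s=a\beta+ibn.
$$

Given $p>2$, set

$$
q=\sqrt{a^2p(p-1)+b^2p},\qquad s=ap+iq,\qquad\beta=\frac{2as-s^2}{|\lambda|^2}=p-\frac{2iaq(p-1)}{|\lambda|^2}.
$$

The relation $s=a\beta+ibn$ then holds with

$$
n=\frac qb\Big(1+\frac{2a^2(p-1)}{|\lambda|^2}\Big).
$$

This expression is continuous in $p$ and tends to infinity, so it is an integer for arbitrarily large $p$. For such $p$, the function $u$, extended by zero, is $C^2$ and satisfies both equations.

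**Step 3: The competitor.** In both cases $\operatorname{Re}u$ is not identically zero but vanishes together with its gradient at the origin, so it is not affine. Since $d\ge3$, it is constant along some direction $\omega\ne0$. The map $\varphi(z)=z+\operatorname{Re}u(z)\,\omega$ has inverse $z\mapsto z-\operatorname{Re}u(z)\,\omega$ and has invariant components. Lemma 3.1 gives a competitor. Larger exponents give any prescribed finite smoothness. ∎

### A.5 Proofs of Theorem 3.5 and Corollary 3.7

*Proof of Theorem 3.5.* Since $\mathcal L_e(\ell\cdot z+c)=b_e\cdot\ell$, it suffices to show that invariant functions have zero Hessian.

**Step 0: A finite matrix.** Fix $z_0$, put $y=z-z_0$, and let $j^k$ denote the Taylor polynomial of degree $k$ at $z_0$. Let $\mathcal P_K$ be the span of the monomials $y^\alpha$ with $2\le|\alpha|\le K$. Let $\Lambda_0$ be the space of $\ell\in\mathbb R^d$ for which both $b_1\cdot\ell$ and $b_2\cdot\ell$ have zero Taylor series at $z_0$. Fix a complement $\Lambda$ of $\Lambda_0$.

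For any pair $L=(L_1,L_2)$ of operators of order at most two with smooth real coefficients, define

$$
P_1=L_1,\qquad P_{n+1}=[P_n,[L_1,L_2]].
$$

Then $P_n$ has order at most $2n$. Expanding the commutators gives $P_n=R_{n,1}L_1+R_{n,2}L_2$. Here $R_{n,e}$ is a fixed noncommutative polynomial in $L_1,L_2$, homogeneous of degree $2n-2$, with $R_{1,1}=1$ and $R_{1,2}=0$.

For $K\ge2d^2+1$, define a linear map on $\Lambda\oplus\mathcal P_K$ by

$$
\Phi_L(\ell,w)=\bigg(j^{K-2}(L_2w+b_2\cdot\ell),\ \Big(j^{K-2n}\big(P_nw+\textstyle\sum_eR_{n,e}(b_e\cdot\ell)\big)\Big)_{n=1}^d\bigg).
$$

The fields $b_e$ are held fixed as $L$ varies. The entries of $\Phi_L$ are polynomials in finitely many Taylor coefficients of the coefficients of $L$. For $s\ne0$, each block of $\Phi_{sL}(s\ell,w)$ is a nonzero multiple of the same block of $\Phi_L(\ell,w)$. So injectivity is unchanged when $L$ is rescaled.

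**Step 1: Injectivity forces a zero Hessian.** Take $L=\mathcal L=(\mathcal L_1,\mathcal L_2)$. Suppose that $\Phi_{\mathcal L}$ is injective, and let $u$ be invariant near $z_0$.

Let $p_n(z,\xi)$ be the symbol of $P_n$ of order $2n$. No real $\xi\ne0$ annihilates both $\xi^\top B_2(z_0)\xi$ and all the $p_n(z_0,\xi)$ with $n\le d$, because $(0,(\xi\cdot y)^K)$ would then lie in the kernel. Therefore

$$
E=\mathcal L_2^{\,2\cdot d!}+\sum_{n=1}^dP_n^{\,2\cdot d!/n}
$$

is elliptic of order $4\cdot d!$ near $z_0$, as all the exponents are even. Since $Eu=0$, (F3) shows that $u$ is smooth near $z_0$.

Write $j^Ku=u(z_0)+(\ell_0+\ell)\cdot y+w$, with $\ell_0\in\Lambda_0$, $\ell\in\Lambda$ and $w\in\mathcal P_K$. In the equations $\mathcal L_2u=0$ and $P_nu=0$, neither $\ell_0$ nor the Taylor remainder contributes to the jets that define $\Phi_{\mathcal L}$. Thus $\Phi_{\mathcal L}(\ell,w)=0$. So $w=0$ and $D^2u(z_0)=0$.

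Steps 2–4 construct one pair $L^*$ for which $\Phi_{L^*}$ is injective.

**Step 2: Power sums control the nonlinear terms.** Let $C=I+\varepsilon\mathbf 1\mathbf 1^\top$ and $L_2^*=\sum_{i,j}C_{ij}y_iy_j\partial_i\partial_j$. Then

$$
L_2^*y^\alpha=\Big(\sum_i\alpha_i(\alpha_i-1)+\varepsilon|\alpha|(|\alpha|-1)\Big)y^\alpha. \tag{6}
$$

The factor is positive when $\varepsilon>0$ and $|\alpha|\ge2$. Taking $L_1=\sum_i\partial_i^2$ gives

$$
[L_1,L_2^*]=4\sum_{i,j}C_{ij}\,y_i\partial_i\partial_j^2+2\sum_iC_{ii}\partial_i^2.
$$

Since $[p(\partial),y_i]=(\partial_{\xi_i}p)(\partial)$, induction shows that $P_n=p_n(\partial)$ has constant coefficients, with

$$
p_1=|\xi|^2,\qquad p_{n+1}=4\sum_{i,j}C_{ij}\,\xi_j^2\,\xi_i\,\partial_{\xi_i}p_n.
$$

At $\varepsilon=0$, the form $p_n$ is a positive multiple of $\sum_i\xi_i^{2n}$. By Newton's identities, the ideal $(p_1,\dots,p_d)$ then contains the elementary symmetric polynomials in $\xi_1^2,\dots,\xi_d^2$. Evaluating $\prod_j(t-\xi_j^2)$ at $t=\xi_i^2$ shows that it contains each $\xi_i^{2d}$. It therefore contains every form of degree $2d^2$.

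The last property says that the linear map $(q_n)\mapsto\sum_nq_np_n$, on forms $q_n$ of degree $2d^2-2n$, is onto. Surjectivity persists for small $\varepsilon>0$, and we fix such an $\varepsilon$.

Now suppose that $\Phi_L(0,w)=0$ for this pair. By (6), the terms of $w$ of degree at most $K-2$ vanish. For $|\alpha|\in\{K-1,K\}$, we can write $\partial^\alpha=\sum_nq_n(\partial)P_n$ with $\deg q_n\le K-2n$, so $\partial^\alpha w(z_0)=0$. Hence $\Phi_L$ is injective on $\{0\}\oplus\mathcal P_K$, for every $K\ge2d^2+1$.

**Step 3: A dimension count controls the linear terms.** In this step we identify functions with their Taylor series in $\mathbb R[[y]]$. Let $\mathfrak m^2$ be the space of series with no constant or linear term. By (6), $L_2^*$ is a bijection of $\mathfrak m^2$. Put

$$
\Lambda'=\{\ell\in\Lambda:b_2\cdot\ell\in\mathfrak m^2\},\qquad w_\ell=-(L_2^*)^{-1}(b_2\cdot\ell)\quad(\ell\in\Lambda').
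$$

We claim that some affine vector field $v$ makes the linear map

$$
\Lambda'\ni\ell\longmapsto v^\top(D^2w_\ell)\,v+b_1\cdot\ell\in\mathbb R[[y]] \tag{7}
$$

injective. The pairs $(\ell,v)$ for which this series vanishes form a real algebraic set. Fix $\ell\ne0$ and consider its fiber of fields $v$.

If $w_\ell=0$, then $b_2\cdot\ell=0$. Since $\ell\notin\Lambda_0$, we have $b_1\cdot\ell\ne0$, and the fiber is empty.

If $w_\ell\ne0$, choose a constant vector $\omega$ with $\omega^\top(D^2w_\ell)\,\omega\ne0$. Replace $v$ by $v+\chi\omega$, where $\chi$ is an affine scalar function. The vanishing of (7) becomes a quadratic equation for $\chi$, with nonzero leading coefficient, over the integral domain $\mathbb R[[y]]$. It has at most two solutions. The fiber thus meets each translate of a fixed $(d+1)$-dimensional subspace in a finite set, so it has codimension at least $d+1$.

Since $\dim\Lambda'\le d$, the union of the fibers over $\ell\ne0$ is a semialgebraic set of positive codimension. Any $v$ outside it proves the claim. Fix such a $v$. Because $\Lambda'$ is finite-dimensional, we can also fix $K\ge\max(2d^2+1,4)$ so large that (7) stays injective after truncation at degree $K-4$.

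**Step 4: Combining the two constructions.** For an affine $d\times d$ matrix field $\Gamma$, let $L=(\Gamma\Gamma^\top:D^2,\ L_2^*)$. Consider two conditions on $\Gamma$:

(i) $\Phi_L$ is injective on $\{0\}\oplus\mathcal P_K$.

(ii) The following map is injective on $\Lambda\oplus\mathcal P_{K-2}$:

$$
\Psi(\ell,w)=\big(j^{K-2}(L_2^*w+b_2\cdot\ell),\ j^{K-4}(L_1w+b_1\cdot\ell)\big).
$$

Step 2 gives (i) at $\Gamma=I$. Step 3 gives (ii) at the matrix with columns $(v,0,\dots,0)$. Indeed, the first component of $\Psi=0$ forces $\ell\in\Lambda'$ and $w=j^{K-2}w_\ell$, and the second then forces $\ell=0$.

Each condition fails on an algebraic set of fields $\Gamma$, and both sets are proper. So some $\Gamma^*$ satisfies both conditions. Let $L^*$ be the corresponding pair.

Suppose that $\Phi_{L^*}(\ell,w)=0$. The operator $L_2^*$ preserves degrees, and $L_1^*$ lowers them by at most two. Hence $\Psi(\ell,j^{K-2}w)=0$. Condition (ii) gives $\ell=0$, and then (i) gives $w=0$. Thus $\Phi_{L^*}$ is injective.

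**Step 5: Almost every perturbation.** Let $\theta^*$ be the parameter with $\Gamma_1=\Gamma^*$ and $\Gamma_2=\operatorname{diag}(y)\,C^{1/2}$. At the parameter $t\theta^*$,

$$
t^{-2}\mathcal L_e=L_e^*+t^{-2}\big((S_e-S_0):D^2+b_e\cdot\nabla\big).
$$

By continuity and the scaling property of Step 0, $\Phi_{\mathcal L}$ is injective for large $t$. So $\det(\Phi_{\mathcal L}^\top\Phi_{\mathcal L})$ is a nonzero polynomial in $\theta$, and its zero set is null.

Take the union of these null sets over $z_0\in\mathbb Q^d$. Outside it, Step 1 shows that an invariant function on any open set has zero Hessian at all rational points of that set. By continuity, its Hessian vanishes identically.

Finally, suppose that the drift is shared and the $S_e$ are analytic. Then $\Lambda=\{0\}$, Steps 3 and 4 are unnecessary, and $K=2d^2+1$ works at every $z_0$. For fixed $\theta$, the determinant is analytic in $z_0$. If it is nonzero at $z_0=0$, it is nonzero on a dense set, and Step 1 applies there. So the exceptional parameters lie in the zero set of a single nonzero polynomial. ∎

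*Proof of Corollary 3.7.* Write $\varphi(z)=Qz+c$. By (2), the competitor's averages are $Q\bar\Sigma^{(k)}Q^\top$. Both are diagonal, so

$$
Q\,\bar\Sigma^{(2)}\big(\bar\Sigma^{(1)}\big)^{-1}Q^{-1}
$$

is diagonal. The matrix being conjugated is diagonal with distinct entries, so $Q$ permutes the coordinate axes. Equation (2) also gives $\tilde f(Qz+c)=Qf(z)$. Differentiating it proves the graph statement. ∎
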